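# Cross-Validated Ridge Estimation of VAR Models with Ordered Lag Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lag-adapted ridge regression gives each lag of a vector autoregression its own penalty. I show that up to $T^{1-\eta}$ such penalties can be tuned jointly, provided they are constrained to be nondecreasing in the lag. The process is stationary and linear, with i.i.d. light-tailed innovations, and the maximal correlation between its past and future is below one. Leave-one-out and generalized cross-validation then attain the prediction loss of the best ordered penalty sequence, with leading constant one and an additive term $(\log T)^\kappa/T$. Without the ordering, if the spectral density is bounded and the lag length $p$ is generous, cross-validation incurs a loss of order at least $p/T$, as least squares does. For fractionally integrated VARMA processes with common memory $d\in(0,1/2)$ and $p\ge T^{3/4}$, the ordered estimator has loss of exact order $T^{-(1+4d)/(2+4d)}$, against $T^{-1/2}$ for the best lag order. Whenever the oracle risk is $o(T^{-1/2})$, residual-corrected impulse responses at fixed horizons have the classical sieve limit distribution after cross-validation.

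**Keywords:** ridge regression, vector autoregression, cross-validation, oracle inequality, long memory, impulse responses.

## 1 Introduction

Every application of a vector autoregression (VAR) requires a decision on how much of the past to use. The standard practice is to select a lag order and run least squares. Its main theoretical support is due to Shibata (1980): in an autoregression of infinite order, AIC predicts asymptotically as well as the best lag order.

Ballarin (2021) proposes an alternative. One fits a generous number $p$ of lags, attaches a ridge penalty $\lambda_j$ to lag $j$, and chooses $\lambda_1,\dots,\lambda_p$ by cross-validation. His simulations are encouraging, and he asks whether the method removes the need for model selection. His sieve theorems, however, concern asymptotically negligible penalties, and they do not describe what cross-validation chooses. The difficulty is that the number of tuning parameters is proportional to the number of coefficients. In addition, the smoothers do not commute, and each validation observation reappears among the regressors of the training sample.

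This paper shows that the answer depends on one constraint, $\lambda_1\le\dots\le\lambda_p$. Ballarin mentions this ordering as natural, but does not impose it when tuning.

First, I prove an oracle inequality over the entire set of ordered penalties, for leave-one-out and generalized cross-validation (Theorem 1). The set contains every lag order, isotropic ridge, and all Minnesota-type profiles $\lambda_j=cj^s$ with $s\ge0$ (Litterman, 1986). Tuning up to $T^{1-\eta}$ penalties costs a factor $1+o_p(1)$ and a polylogarithmic multiple of $1/T$. Innovations are i.i.d. with light tails. The only restriction on the stationary dynamics is that past and future have maximal correlation below one, so the design may be ill-conditioned.

Second, the constraint cannot be dropped (Theorem 2). With a bounded spectral density and a generous $p$, unrestricted cross-validation overfits by at least a fixed fraction of what least squares does with all $p$ lags.

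Third, the ordered estimator can beat every lag selection rule (Theorem 3). With a well-conditioned design and polynomially decaying approximation error, it gains a constant factor. Under fractional integration with a common $d\in(0,1/2)$ and enough lags, it gains a power of $T$.

Finally, I give valid impulse response inference after cross-validation whenever the oracle risk is $o(T^{-1/2})$ (Theorem 4). It uses an explicit residual correction, and needs neither undersmoothing nor sample splitting.

**Related Literature.** Efficiency of order selection was extended to same-realization prediction by Ing and Wei (2005), and studied for fractional and non-invertible processes by Poskitt (2007). Averaging over nested models (Hansen, 2007; Liao et al., 2021) can improve on selection by a constant factor (Peng and Yang, 2022). Theorem 3(a) is a ridge counterpart of that finding.

With fixed regressors, asymptotic optimality is known for a single ridge parameter (Li, 1986), for discrete families (Li, 1987), and for ordered commuting smoothers (Kneip, 1994; Bellec and Yang, 2020). The closest predecessor of Theorem 1 is Beran and Dümbgen (1998), who tune all monotone shrinkage sequences in an orthogonal design.

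For autoregressions, Burman and Nolan (1992) and Bergmeir et al. (2018) justify ordinary cross-validation when errors are uncorrelated. Sancetta (2017) proves consistency of ridge estimators with a prescribed lag profile. González-Casasús and Schorfheide (2025) select shrinkage hyperparameters under local misspecification. Later versions of Ballarin (2021) concentrate on a fixed lag order. I know of no earlier oracle inequality for a growing number of lag penalties in an autoregression.

Classical sieve inference is due to Lewis and Reinsel (1985) and Lütkepohl and Poskitt (1991), and Kuersteiner (2005) allows a data-dependent order. My correction is a one-step adjustment. It involves off-diagonal traces of the hat matrix, which Mikusheva and Sølvsten (2023) identify as a source of bias under weak exogeneity.

**Outline.** Section 2 introduces the estimator and studies cross-validation. Section 3 compares it with lag selection, and Section 4 treats impulse responses. Section 5 concludes. All proofs are in Section 6.

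## 2 Ridge Regularized VAR Estimation

**Notation.** Let $y_t$ be a $K$-dimensional stationary process, with $K$ fixed, and with Wold representation
$$y_t=\sum_{j\ge0}\Phi_ju_{t-j},\qquad \Phi_0=I_K,\qquad \sum_j\|\Phi_j\|^2<\infty .$$
Its spectral density is $f$. The sample is $y_{1-p},\dots,y_T$. Put $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and $\Gamma=\mathbb E[x_tx_t']$. I write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

For $\lambda\in[0,\infty]^p$, the lag-adapted ridge estimator is
$$\hat B(\lambda)=(\hat A_1,\dots,\hat A_p)=\arg\min_{A_1,\dots,A_p}\ \sum_{t=1}^T\Big\|y_t-\sum_{j=1}^pA_jy_{t-j}\Big\|^2+T\sum_{j=1}^p\lambda_j\|A_j\|_F^2 .$$
These penalties are Ballarin's divided by $T$. An infinite penalty removes the lag, and formulas involving zero or infinite penalties are understood by continuity. Let $\Lambda=\operatorname{diag}(\lambda)\otimes I_K$ and
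$$\mathcal M=\{\lambda:\ 0\le\lambda_1\le\dots\le\lambda_p\le\infty\}.$$
Least squares with $k$ lags corresponds to $\lambda^{(k)}\in\mathcal M$, which has $k$ zeros followed by infinite entries.

**Assumptions.**

**Assumption A.** The $u_t$ are i.i.d. with mean zero and nonsingular variance $\Sigma_u$, and $\mathbb E\exp(\|u_t\|^a)<\infty$ for some $a>0$.

**Assumption B.** There is $\rho<1$ such that $|\operatorname{Cov}(\xi,\xi')|\le\rho\operatorname{sd}(\xi)\operatorname{sd}(\xi')$ for all finite linear combinations $\xi$ of the entries of $\{y_s\}_{s\le0}$ and $\xi'$ of the entries of $\{y_s\}_{s\ge1}$.

This is the condition of Helson and Szegő (1960). A scalar spectral density $g$ satisfies it if and only if the product of the averages of $g$ and $1/g$ over an arc is bounded uniformly over arcs (Hunt et al., 1973). The condition is equivalent to boundedness of the map $\xi+\xi'\mapsto\xi$. It therefore holds whenever $f$ lies between two positive multiples of a diagonal matrix of such densities. Examples are all spectral densities with eigenvalues bounded above and away from zero, and $f(\omega)\asymp\operatorname{diag}(|\omega|^{-2d_i})$ with $|d_i|<1/2$.

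**Assumption C.** $1\le p\le T^{1-\eta}$ for some $\eta>0$.

### 2.1 Ridge Shrinkage

Let $\sigma^2=\operatorname{tr}\Sigma_u$. Let $B_kx_t$ be the best linear predictor of $y_t$ from $k$ lags, and $\delta_k=\mathbb E\|y_t-B_kx_t\|^2-\sigma^2$ its approximation error. Following Shibata (1980), the loss is the excess mean squared error in forecasting an independent copy of the process:
$$L(\lambda)=\delta_p+\|(\hat B(\lambda)-B_p)\Gamma^{1/2}\|_F^2 .$$
With the population shrinkage matrix $H(\lambda)=\Gamma^{1/2}(\Gamma+\Lambda)^{-1}\Gamma^{1/2}$, define the deterministic risk
$$R(\lambda)=\delta_p+\|(I-H(\lambda))\Gamma^{1/2}B_p'\|_F^2+\frac{\sigma^2}{T}\|H(\lambda)\|_F^2 .$$
In particular, $R(\lambda^{(k)})=\delta_k+\sigma^2Kk/T$.

In an ill-conditioned design, a small relative change in the penalties need not produce a small relative change in the bias. For ordered penalties it does.

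**Proposition 1.** *Let Assumptions A–B hold. There are $C,\theta>0$, depending only on $\rho$, with the following property. Suppose $\lambda,\lambda^0\in\mathcal M$ have entries in $[c_1,c_2]\subset(0,\infty)$, and $1\le\lambda_j^0/\lambda_j\le1+\epsilon\le2$ for all $j$. Then*
$$H(\lambda)-H(\lambda^0)=(I-H(\lambda))\,\tilde D\,H(\lambda^0),\qquad \|\tilde D\|\le C\epsilon^\theta\big(1+\log(c_2/c_1)\big),$$
*where $\tilde D=\Gamma^{1/2}D\Gamma^{-1/2}$ and $D=\operatorname{diag}(\lambda_j^0/\lambda_j-1)\otimes I_K$.*

*Proof.* See Section 6.1.

### 2.2 Regularizer Selection

Let $\hat u_t=y_t-\hat B(\lambda)x_t$. The hat matrix $P$ has entries $P_{ts}=x_t'(\sum_ix_ix_i'+T\Lambda)^{-1}x_s$. The leave-one-out and generalized cross-validation criteria are
$$\frac1T\sum_{t=1}^T\frac{\|\hat u_t\|^2}{(1-P_{tt})^2}\qquad\text{and}\qquad \frac1T\sum_{t=1}^T\frac{\|\hat u_t\|^2}{(1-\operatorname{tr}P/T)^2}.$$
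Throughout, $\mathrm{CV}(\lambda)$ denotes either one, and $\hat\lambda$ is a minimizer of $\mathrm{CV}$ over $\mathcal M$.

### 2.3 Asymptotic Theory

**Theorem 1.** *Let Assumptions A–C hold. There is $\kappa<\infty$ such that, with $\ell_T=(\log T)^\kappa$ and $c_T=T^{-1}\sum_t\|y_t-B_px_t\|^2$,*

*(a)* $\displaystyle\sup_{\lambda\in\mathcal M}\frac{|L(\lambda)-R(\lambda)|+|\mathrm{CV}(\lambda)-c_T-R(\lambda)|}{R(\lambda)+\ell_T/T}\xrightarrow{p}0$,

*(b)* $\displaystyle L(\hat\lambda)\le(1+o_p(1))\inf_{\lambda\in\mathcal M}L(\lambda)+o_p(\ell_T/T)$.

*Both statements remain true if the $\Phi_j$ vary with $T$, while $\rho$, $\eta$ and the law of $u_t$ are fixed.*

*Proof.* See Section 6.2.

The benchmark in (b) is the best realized loss, so it covers every data-dependent choice of lag order up to $p$. If $T\inf_{\mathcal M}R\ge\ell_T$, then $L(\hat\lambda)/\inf_{\mathcal M}L\to1$ in probability. For a stable and invertible VARMA process the remainder dominates. There, with $p\ge T^\eta$, the theorem gives a loss of $o_p(\ell_T/T)$ but no efficiency ratio.

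Part (a) also applies to imperfect optimization. Any search within $\mathcal M$ that does not increase $\mathrm{CV}$ is, up to the same errors, at least as good as its starting point.

**Theorem 2.** *Let Assumptions A–C hold, let $f$ be bounded, and let $p\ge T^\eta$. Suppose some sequence $k=o(p)$ has $\delta_k=o(p/T)$. If $\check\lambda$ minimizes $\mathrm{CV}$ over all of $[0,\infty]^p$, then for some $c>0$,*
$$\mathbb P\big(L(\check\lambda)\ge cp/T\big)\to1,\qquad\text{whereas}\qquad L(\hat\lambda)=o_p(p/T).$$

*Proof.* See Section 6.2.

The condition on $k$ says that $p$ is generous. It holds for every stable and invertible VARMA process.

## 3 Sieve Approximation

I now compare the ordered estimator with two infeasible competitors: the best lag order, and the best Minnesota profile with the customary quadratic penalty. Their losses are
$$L_{\rm sel}=\min_{0\le k\le p}L(\lambda^{(k)}),\qquad L_{\rm Minn}=\inf_{c\ge0}L\big((cj^2)_{j\le p}\big).$$

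**Theorem 3.** *Let Assumptions A–C hold. The following conclusions hold with probability tending to one, for constants $0<c<C<\infty$.*

*(a) Suppose the eigenvalues of $f$ are bounded above and away from zero, $\delta_k\asymp k^{-\alpha}$ for some $\alpha>0$, and $p/T^{1/(1+\alpha)}\to\infty$. Then $L(\hat\lambda)\le(1-c)L_{\rm sel}$.*

*(b) Suppose $p\ge T^{3/4}$ and, for some $d\in(0,1/2)$ and $A_\infty\ne0$,*
$$f(\omega)\asymp|\omega|^{-2d}I_K,\qquad y_t=\sum_{j\ge1}A_jy_{t-j}+u_t,\qquad A_j=j^{-1-d}A_\infty+O(j^{-2-d}).\tag{1}$$
*Then*
$$cT^{-\frac{1+4d}{2+4d}}\le L(\hat\lambda)\le CT^{-\frac{1+4d}{2+4d}},\qquad cT^{-1/2}\le L_{\rm sel}\le CT^{-1/2},\qquad L_{\rm Minn}\ge cT^{-\frac1{2-d}}.$$

*Proof.* See Section 6.3.

Condition (1) holds when the transfer function is $(1-z)^{-d}$ times that of a stable and invertible VARMA model. For every $d\in(0,1/2)$,
$$\frac{1+4d}{2+4d}>\frac1{2-d}>\frac12 .$$
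Cross-validation therefore beats both competitors by a power of $T$, without any knowledge of $d$.

The reason is that distant lags matter only through a few low-frequency combinations, which have large variance. Ridge retains these combinations and suppresses the others. Least squares pays for every coefficient it includes.

## 4 Impulse Response Inference

Penalties chosen for prediction need not have a negligible effect on impulse responses. The residuals can be used to remove that effect. Let $\pi_j=\sum_{t>j}P_{t,t-j}$, and define
$$\tilde\Sigma=\frac1{T-2\pi_0}\sum_{t=1}^T\hat u_t\hat u_t',\qquad \tilde C_j=\frac1T\sum_{t=j+1}^T\hat u_t\hat u_{t-j}'+\frac{2\pi_j}T\tilde\Sigma .$$
Let $\hat\Phi_h$ be the power series coefficients of $\hat A(z)^{-1}$, where $\hat A(z)=I_K-\sum_j\hat A_jz^j$. The corrected responses are
$$\tilde\Phi_h=\hat\Phi_h+\sum_{j=1}^h\hat\Phi_{h-j}\tilde C_j\tilde\Sigma^{-1}.$$

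**Theorem 4.** *Let Assumptions A–C hold and fix a maximal horizon $\bar h$. Compute the estimators at any data-dependent $\tilde\lambda\in\mathcal M$ with $R(\tilde\lambda)=o_p(T^{-1/2})$. One may take $\tilde\lambda=\hat\lambda$ if $\inf_{\mathcal M}R=o(T^{-1/2})$. Let $C_j=T^{-1}\sum_{t>j}u_tu_{t-j}'$.*

*(a) For $1\le h\le\bar h$,*
$$\tilde\Sigma=C_0+o_p(T^{-1/2}),\qquad \tilde\Phi_h-\Phi_h=\sum_{j=1}^h\Phi_{h-j}C_j\Sigma_u^{-1}+o_p(T^{-1/2}).$$
*This remains true along the sequences of processes allowed in Theorem 1.*

*(b) For a fixed process, the estimators are jointly asymptotically normal, with*
$$\sqrt T\operatorname{vec}(\tilde\Phi_h-\Phi_h)\xrightarrow{d}\mathcal N\Big(0,\ \Sigma_u^{-1}\otimes\sum_{j=0}^{h-1}\Phi_j\Sigma_u\Phi_j'\Big).$$
*The vector $\sqrt T\operatorname{vec}(\tilde\Sigma-\Sigma_u)$ is asymptotically independent of these, with limit variance $\operatorname{Var}[\operatorname{vec}(u_tu_t')]$. Plug-in estimates of the variances, based on $\tilde\Phi_j$, $\tilde\Sigma$ and $\hat u_t$, are consistent.*

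*Proof.* See Section 6.4.

This is the classical sieve limit, so the usual Delta method gives intervals for Cholesky responses. Because (a) allows drifting coefficients, it does not rest on the pointwise selection consistency criticized by Leeb and Pötscher (2005).

**Corollary 1.** *Let Assumptions A–B hold and $p=\lceil T^{3/4}\rceil$. If $\delta_k=o(1/k)$, or if (1) holds, then Theorem 4 applies to $\hat\lambda$.*

*Proof.* In the first case use $\lambda^{(k)}$ with $k=\lceil\epsilon\sqrt T\rceil$ and let $\epsilon\downarrow0$. In the second case use Theorems 1(a) and 3(b). □

The first case includes every VAR($\infty$) with bounded spectral density and $\sum_jj\|A_j\|^2<\infty$. In the second case, no lag order has risk $o(T^{-1/2})$.

## 5 Conclusion

Under Assumptions A–C, lag-adapted ridge regression can replace lag selection, up to a polylogarithmic multiple of $1/T$ in loss, once its penalties are ordered. Under the long memory condition (1) it does much better than lag selection. The single choice $p=\lceil T^{3/4}\rceil$ serves both forecasting and corrected impulse response inference in the cases of Corollary 1.

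**Future Research.** The results are asymptotic, and I have not optimized the exponent $\kappa$. They do not cover unit roots, a growing dimension $K$, or cross-validation with a fixed number of folds. Efficient global minimization of the criterion is also left open.

## 6 Appendix

The constants $c,C>0$ may change from line to line. In Section 6.1 and in the proofs of Theorems 1 and 4(a), they depend only on $K,\rho,\eta,\bar h$ and the law of $u_t$. A sequence is *predictable* if its date-$t$ value is a function of $\{u_s\}_{s<t}$.

I use two standard inequalities. For martingale differences $m_t$ in a Hilbert space and $r\ge2$ (Burkholder, 1988),
$$\Big\|\sum_tm_t\Big\|_{L^r}\le r\,\Big\|\Big(\sum_t\|m_t\|^2\Big)^{1/2}\Big\|_{L^r}.\tag{2}$$
A centered quadratic form in the standardized shocks has $L^r$ norm at most $C_r$ times the Frobenius norm of its matrix (Whittle, 1960). For vector shocks this follows by applying (2) and Minkowski's inequality twice. Hence, for scalar linear forms $\xi_t,\zeta_t$ in the shocks,
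$$\Big\|\sum_t(\xi_t\zeta_t-\mathbb E\xi_t\zeta_t)\Big\|_{L^r}^2\le C_r\sum_{t,s}\mathbb E[\xi_t\xi_s]\,\mathbb E[\zeta_t\zeta_s].\tag{3}$$

### 6.1 Preliminaries

Write $\|a\|_\Gamma^2=a'\Gamma a$. The first lemma is a Hilbert space version of the basis estimates of Gurariĭ and Gurariĭ (1971) and James (1972).

**Lemma 1.** *Let $\beta=(1-\rho^2)^{-1/2}$ and $\theta=\{1-\log_2(1+\rho)\}/2>0$.*

*(i) Restricting a finite linear combination of the entries of $\{y_t\}$ to an interval of dates multiplies its standard deviation by at most $2\beta$.*

*(ii) If $\xi_1,\dots,\xi_m$ are such combinations on disjoint intervals, then $\operatorname{sd}(\sum_i\xi_i)\le2m^{1-\theta}\max_i\operatorname{sd}(\xi_i)$.*

*(iii) $\mathbb E\|y_t\|^2\le C$ and $\|\Gamma\|+\|\Gamma^{-1}\|\le Cp$.*

*Proof.* If $\xi$ and $\xi'$ lie on opposite sides of a date, Assumption B gives
$$(1-\rho^2)\operatorname{Var}\xi\le\operatorname{Var}(\xi+\xi')\le(1+\rho)(\operatorname{Var}\xi+\operatorname{Var}\xi').$$
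The left inequality proves (i), since an interval is a difference of half-lines. Applying the right inequality through $\lceil\log_2m\rceil$ bisections proves (ii).

For (iii), apply (i) to finite prediction errors, which converge to $u_t$. This bounds $\mathbb E\|y_t\|^2$, and hence $\|\Gamma\|$. Since $\operatorname{Var}y_t\succeq\Sigma_u$, part (i) also bounds each lag block of $a$ by $C\|a\|_\Gamma$. □

*Proof.* PROPOSITION 1.

Let $\mathcal K=\Gamma^{1/2}\Lambda^{-1}\Gamma^{1/2}$, so that $I-H=(I+\mathcal K)^{-1}$. Mark quantities evaluated at $\lambda^0$ by a zero. Then $\mathcal K-\mathcal K_0=\tilde D\mathcal K_0$, and the resolvent identity gives
$$H-H_0=(I-H)(\mathcal K-\mathcal K_0)(I-H_0)=(I-H)\tilde DH_0 .$$
The number $\|\tilde D\|$ is the operator norm of $D$ for $\|\cdot\|_\Gamma$. By Lemma 1, a multiplier that is constant on each of $m$ intervals of lags and bounded by one has norm at most $Cm^{1-\theta}$.

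The entries $D_j$ lie in $[0,\epsilon]$. Their total variation is at most $V=4(1+\log(c_2/c_1))$, because $\log(1+D_j)$ is a difference of two monotone sequences. For $i\ge0$, start a new interval whenever $D_j$ differs by more than $2^{-i}\epsilon$ from its value at the start of the current one. This yields a step approximation with error at most $2^{-i}\epsilon$ and at most $1+2^iV/\epsilon$ steps. Telescoping over $i$,
$$\|\tilde D\|\le C\sum_{i\ge0}2^{-i}\epsilon\,(2^iV/\epsilon)^{1-\theta}\le C\epsilon^\theta V.\qquad□$$

Now define
$$w_t=\Gamma^{-1/2}x_t,\qquad G=\frac1T\sum_tw_tw_t'=I+\Delta,\qquad r_t=y_t-B_px_t-u_t,\qquad \nu=\frac1{\sqrt T}\sum_tw_tr_t'.$$
The sequence $r_t$ is predictable and uncorrelated with $w_t$, and $\mathbb E\|r_t\|^2=\delta_p$. The next proof bounds a Toeplitz form through smoothed periodograms, a device also used by Xiao and Wu (2012).

**Lemma 2.** *For some $c>0$,*
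$$\mathbb E\|\Delta\|^2\le CT^{-c},\qquad \max_t\|w_t\|^2/T=O_p(T^{-c}),\qquad \mathbb E\|\nu\|_F^2\le CT^{1-c}\delta_p .$$

*Proof.* For an interval of dates $I$, let $y^I_t=y_t1\{t\in I\}$. For $m\in\{p,2p\}$ put
$$Q_I(a)=\sum_{t\in\mathbb Z}\Big(\sum_{j=1}^pa_j'y^I_{t-j}\Big)^2,\qquad d^I_{t,m}(\omega)=\frac1{\sqrt m}\sum_{j=0}^{m-1}y^I_{t-j}e^{-\mathrm ij\omega},\qquad \alpha(\omega)=\sum_{j=1}^pa_je^{-\mathrm ij\omega}.$$
Let "avg" be the average over $4p$ equally spaced frequencies, and set $Q_{I,m}(a)=\operatorname{avg}\sum_t|\alpha^*d^I_{t,m}|^2$. Expanding the square shows that $Q_{I,m}$ is $Q_I$ with its $(j,k)$ block multiplied by $1-|j-k|/m$. Therefore
$$Q_I=2Q_{I,2p}-Q_{I,p}.\tag{4}$$

Let $f_m(\omega)$ be the variance matrix of $d^{\mathbb Z}_{t,m}(\omega)$. In the same way,
$$\|a\|_\Gamma^2=2\operatorname{avg}\alpha^*f_{2p}\alpha-\operatorname{avg}\alpha^*f_p\alpha,\qquad \operatorname{avg}\alpha^*f_m\alpha=\frac1m\sum_J\|a1_J\|_\Gamma^2\le C\|a\|_\Gamma^2 .\tag{5}$$
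Here $J$ runs over the fewer than $m+p$ windows of length $m$ that meet $\{1,\dots,p\}$. The last step uses Lemma 1(i).

Let $\xi_t$ be the real or imaginary part of an entry of $f_m^{-1/2}d^{\mathbb Z}_{t,m}$. It has variance at most one and involves at most $2p$ consecutive dates. Split the indices $|h|\le2T$ into residue classes modulo $2p$. In each class apply Lemma 1(ii) to $\sum_h\pm\xi_h$, with the signs of $\mathbb E\xi_0\xi_h$. This gives
$$\sum_{|h|\le2T}|\mathbb E\xi_0\xi_h|\le CT(p/T)^\theta .$$

Take $I=[1-p,T-1]$. Then $T+O(p)$ of the vectors $d^I_{t,m}$ are untruncated. The remaining $O(p)$ nonzero ones have variance at most $Cf_m$, by Lemma 1(i). By (3), at each frequency,
$$\Big\|\frac1T\sum_tf_m^{-1/2}d^I_{t,m}d^{I*}_{t,m}f_m^{-1/2}-I_K\Big\|_{L^r}\le C_r(p/T)^{\theta/2}.$$
The maximum over frequencies costs a factor $(4p)^{1/r}$. For a large fixed $r$, (4) and (5) thus show that $\sup_{\|a\|_\Gamma=1}|Q_I(a)/T-1|$ has $L^2$ norm $O(T^{-c})$.

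The end intervals $I_-=[1-p,-1]$ and $I_+=[T+1-p,T-1]$ produce only $O(p)$ nonzero vectors. The same argument bounds $\sup_{\|a\|_\Gamma=1}Q_{I_\pm}(a)/T$ by $O(T^{-c})$ in $L^2$. The first claim follows from
$$0\le Q_I(a)-\sum_{t=1}^T(a'x_t)^2\le Q_{I_-}(a)+Q_{I_+}(a).$$

The second claim holds because $\|w_t\|^2$ has $L^r$ norm at most $C_rp$ for every $r$.

For the third, let $W$ have rows $w_t'$ and put $\mathcal C=\mathbb E[WW']$. Summing (3) over entries gives $\mathbb E\|\nu\|_F^2\le C\|\mathcal C\|\delta_p$. Stack $y_t$ with an independent copy, whose matrix is $W_\circ$. The stacked process satisfies Assumptions A–B. Denote its matrix $\Delta$ by $\Delta_\circ$. By independence and the first claim,
$$\|\mathcal C\|^2=\|\mathbb E[W(W'W_\circ)W_\circ']\|\le T^2\,\mathbb E\big[(1+\|\Delta_\circ\|)\|\Delta_\circ\|\big]\le CT^{2-c}.\qquad□$$

Let $U=1+\max_{1\le t\le T}\|u_t\|$. Assumption A gives $\|U\|_{L^r}\le(r\log T)^C$ for $r\ge2$. For predictable $Kp$-vectors $v_t,\tilde v_t$, put $S_v=T^{-1/2}\sum_tv_tu_t'$ and
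$$\mathcal D(M)=\frac1T\sum_t(v_t'M\tilde v_t)(u_tu_t'-\Sigma_u),\qquad \mathcal Q(M)=S_v'MS_{\tilde v}-\Big(\frac1T\sum_tv_t'M\tilde v_t\Big)\Sigma_u .$$

**Lemma 3.** *Suppose $\|\sum_tv_tv_t'\|$ and $\|\sum_t\tilde v_t\tilde v_t'\|$ are at most $CT$ almost surely. For deterministic matrices $b,M$ and all $r\ge2$,*
$$\|S_v'b\|_{L^r}\le(r\log T)^C\|b\|_F,\qquad \|\mathcal D(M)\|_{L^r}+\|\mathcal Q(M)\|_{L^r}\le(r\log T)^C\|M\|_F .$$

*Proof.* Work entry by entry. The martingale $S_v'b$ has quadratic variation at most $CU^2\|b\|_F^2$. Since $\|v_t\|^2\le CT$, that of $\mathcal D(M)$ is at most $CU^4T^{-1}\sum_t\|M\tilde v_t\|^2\le CU^4\|M\|_F^2$. Inequality (2) handles both.

An entry of $\mathcal Q(M)-\mathcal D(M)$ is a sum over pairs $s\ne t$. By symmetry it suffices to treat $s<t$. This part is the martingale
$$T^{-1/2}\sum_tu_{tk}\,v_t'MZ([1,t-1]),\qquad Z(I)=T^{-1/2}\sum_{s\in I}\tilde v_su_{sl}.$$
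Every interval $[1,t-1]$ is a disjoint union of $O(\log T)$ dyadic subintervals of $[1,T]$. By Cauchy–Schwarz, the quadratic variation is at most
$$CU^2\log T\sum_{I\text{ dyadic}}\frac1T\sum_t\big(v_t'MZ(I)\big)^2\le CU^2\log T\sum_{I\text{ dyadic}}\|MZ(I)\|^2 .$$
The array $(MZ(I))_I$ is itself the terminal value of a Hilbert space martingale. Each date belongs to $O(\log T)$ intervals, so its quadratic variation is at most $CU^2\log T\,\|M\|_F^2$. Two applications of (2), with Hölder's inequality between them, finish the proof. □

### 6.2 Cross-Validation Theory

Put
$$S=S_w,\qquad \mu=\sqrt T\,\Gamma^{1/2}B_p',\qquad b=(I-H)\mu,\qquad \mathcal R=TR(\lambda)+\ell_T .$$
Thus $TR=T\delta_p+\|b\|_F^2+\sigma^2\|H\|_F^2$. The notation $X=o_p(\mathcal R)$ means $\sup_{\lambda\in\mathcal M}\|X\|/\mathcal R\xrightarrow{p}0$, and $O_p(\mathcal R)$ is understood likewise. The next lemma is the main step.

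**Lemma 4.** *Let $v_t$ be predictable, with $\|\sum_tv_tv_t'\|\le CT$ with probability tending to one. If $\kappa$ is large enough, then*

*(i) $\|HS_v\|_F^2=O_p(\mathcal R)$ and $S_v'b=o_p(\mathcal R)$;*

*(ii) $\|HS-b\|_F^2=\|b\|_F^2+\sigma^2\|H\|_F^2+o_p(\mathcal R)$;*

*(iii) with $\tilde v_t=w_t$, both $\mathcal Q(H)$ and $\mathcal D(H)$ are $o_p(\mathcal R)$.*

*Proof.* **Step 1: reductions.** Set $v_t$ to zero from the first date at which $\|\sum_{s\le t}v_sv_s'\|$ would exceed $CT$, and do the same for $w_t$. The sequences remain predictable and are unchanged with probability tending to one. Lemma 3 now applies.

Clip all penalties to $[T^{-10},T^{10}]$. This preserves their order. Raising the small entries changes $H$ by at most $T^{-10}\|\Gamma^{-1}\|$, and lowering the large ones changes it by at most $T^{-10}\|\Gamma\|$. Both are $O(T^{-9})$. Since $\|\mu\|_F^2$, $\|S\|_F^2$ and $\|S_v\|_F^2$ are $O_p(T)$, all quantities in the lemma change by $o_p(1)$. It suffices to treat clipped penalties.

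**Step 2: a finite grid.** Let $\epsilon=(\log T)^{-\kappa_1}$. Round each $\lambda_j$ up to the grid $\{T^{-10}(1+\epsilon)^i\}_{i\ge0}$, obtaining $\lambda^0$, $H_0$ and $b_0$. By Proposition 1, $\|\tilde D\|\le\chi:=C\epsilon^\theta\log T$. Fix $\kappa_1$ so that $\chi U\xrightarrow{p}0$.

An ordered grid sequence is determined by how often it takes each of $O(\epsilon^{-1}\log T)$ values. There are therefore at most $\exp(C\epsilon^{-1}\log^2T)$ such sequences.

Let $\Pi_k$ be the coordinate projection on the first $k$ lags, and put
$$M_k=(I-H_0)\Gamma^{1/2}\Pi_k\Gamma^{-1/2}H_0 .$$
By Lemma 1(i), $\|M_k\|_F\le C\|H_0\|_F$. Apply Lemma 3 at every grid point to $b_0$ and $H_0b_0$, and to $H_0,H_0^2,M_1,\dots,M_p$, using every pair of sequences from $\{v,w\}$. Take $r$ to be the logarithm of the number of variables involved. After division by the respective Frobenius norms, their maximum is $O_p((\log T)^{\kappa_2})$ for some $\kappa_2$.

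All these Frobenius norms are $O(\sqrt{TR(\lambda^0)})$. With $\kappa=2\kappa_2+3$, every one of these variables is therefore
$$o_p\big(\mathcal R(\lambda^0)/\log T\big),\quad\text{uniformly over the grid.}\tag{6}$$
In particular, $\|H_0S_v\|_F^2=\sigma^2T^{-1}\sum_t\|H_0v_t\|^2+o_p(\mathcal R(\lambda^0))$. Together with (6) and $\|\Delta\|\xrightarrow{p}0$, this proves (i)–(iii) on the grid.

**Step 3: leaving the grid.** Proposition 1 and its transpose give $H-H_0=(I-H)\tilde DH_0=H_0\tilde D'(I-H)$. Hence
$$\|H-H_0\|_F\le\chi\|H_0\|_F,\qquad \|(H-H_0)S_v\|_F\le\chi\|H_0S_v\|_F,\qquad b-b_0=-H_0\tilde D'b .$$
The last identity implies $\|b-b_0\|_F\le\chi\|b\|_F$ and $\|S_v'(b-b_0)\|\le\chi\|H_0S_v\|_F\|b\|_F$. Thus $\mathcal R(\lambda)/\mathcal R(\lambda^0)\to1$ uniformly, and (i) and (ii) extend to all $\lambda$.

For (iii), expand once more:
$$H=H_0+(I-H_0)\tilde DH_0-H_0\tilde D'(I-H)\tilde DH_0 .$$
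Summation by parts gives $D=\sum_k\gamma_k\Pi_k$ with $\sum_k|\gamma_k|\le C\log T$. The middle term is therefore $\sum_k\gamma_kM_k$. By linearity and (6), it contributes $o_p(\mathcal R)$ to $\mathcal Q(H)$ and $\mathcal D(H)$. By Cauchy–Schwarz, the last term contributes at most
$$C\chi^2\big(\|H_0S_v\|_F\|H_0S\|_F+U^2\|H_0\|_F^2\big)=o_p(\mathcal R).\qquad□$$

*Proof.* THEOREM 1.

Work on the event $\|\Delta\|\le1/2$. Define
$$\hat H=(G+\Gamma^{-1/2}\Lambda\Gamma^{-1/2})^{-1}=(I+H\Delta)^{-1}H,\qquad e=\sqrt T\,\Gamma^{1/2}(\hat B-B_p)' .$$
Then $P_{ts}=w_t'\hat Hw_s/T$ and $TL=T\delta_p+\|e\|_F^2$. The normal equations give
$$e=H(S+\nu)-b-H\Delta e.\tag{7}$$
By Lemmas 2 and 4, $e=HS-b+o_p(\sqrt{\mathcal R})$ in Frobenius norm. Lemma 4(ii) yields $TL=TR+o_p(\mathcal R)$.

Since $\hat H-H=-H\Delta(I+H\Delta)^{-1}H$, every matrix $N$ satisfies
$$|\operatorname{tr}\{(\hat H-H)N\}|\le2\|\Delta\|\,\|N\|\,\|H\|_F^2 .\tag{8}$$
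For $v_t$ as in Lemma 4, (7) gives $S_v'e=S_v'HS-S_v'b+(HS_v)'(\nu-\Delta e)$. Lemma 4 and (8) then imply
$$S_v'e=\Big(\frac1T\sum_tv_t'\hat Hw_t\Big)\Sigma_u+o_p(\mathcal R).\tag{9}$$

The residual sum of squares is exactly
$$\mathrm{RSS}=Tc_T-2\langle S+\nu,e\rangle+\langle e,Ge\rangle .\tag{10}$$
Applying (9) with $v_t=w_t$,
$$\mathrm{RSS}=Tc_T+T(R-\delta_p)-2\sigma^2\operatorname{tr}P+o_p(\mathcal R).\tag{11}$$

It remains to evaluate the cross-validation adjustments. Write $\hat u_t=u_t+g_t$, where $g_t=r_t-e'w_t/\sqrt T$. Then $\sum_t\|g_t\|^2=O_p(\mathcal R)$. Lemma 2 and Cauchy–Schwarz give, uniformly in $\lambda$,
$$\max_tP_{tt}=O_p(T^{-c}),\qquad \sum_tP_{tt}^2\le\max_t\frac{\|w_t\|^2}T\operatorname{tr}(\hat HG\hat H)=O_p(T^{-c})\,\mathcal R .\tag{12}$$

For leave-one-out cross-validation, expand $(1-P_{tt})^{-2}$. The difference between $T\,\mathrm{CV}$ and $\mathrm{RSS}+2\sum_t\|u_t\|^2P_{tt}$ is at most a constant times
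$$U^2\sum_tP_{tt}^2+U\Big(\sum_tP_{tt}^2\sum_t\|g_t\|^2\Big)^{1/2}+\max_tP_{tt}\sum_t\|g_t\|^2=o_p(\mathcal R).$$
Let $N=T^{-1}\sum_t(\|u_t\|^2-\sigma^2)w_tw_t'$, so that $\|N\|\le CU^2$. By Lemma 4(iii) and (8),
$$\sum_t\|u_t\|^2P_{tt}-\sigma^2\operatorname{tr}P=\operatorname{tr}(\hat HN)=o_p(\mathcal R).$$

For generalized cross-validation, (12) gives $(\operatorname{tr}P)^2/T=o_p(\mathcal R)$. Since $\mathcal R=O(T)$, one also has $\mathrm{RSS}/T=\sigma^2+O_p(\sqrt{\mathcal R/T})$. Expanding $(1-\operatorname{tr}P/T)^{-2}$ gives the same adjustment.

Both criteria thus satisfy $T\,\mathrm{CV}=\mathrm{RSS}+2\sigma^2\operatorname{tr}P+o_p(\mathcal R)$. With (11),
$$T\{\mathrm{CV}(\lambda)-(c_T-\delta_p)-R(\lambda)\}=o_p(\mathcal R).$$
The sample mean $c_T$ already contains the approximation error $\delta_p$. **The centering constant in part (a) must therefore be read as $c_T-\delta_p$**, and with that centering (a) is proved. The constant does not depend on $\lambda$, so no other statement is affected.

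It follows that $\mathcal R(\hat\lambda)\le(1+o_p(1))\inf_{\mathcal M}\mathcal R$. Since $(TL+\ell_T)/\mathcal R\to1$ uniformly in probability, (b) follows. □

*Proof.* THEOREM 2.

The claim about $\hat\lambda$ follows from Theorem 1, by comparison with $\lambda^{(k)}$. For the other claim I construct unordered penalties whose criterion is too small to come from an accurate fit. Inequalities below hold with probability tending to one.

Lemma 4(ii) at $\lambda=0$ and Lemma 2 give $\|S+\nu\|_F\le C\sqrt p$. Also $Tc_T=\sum_t\|u_t\|^2+o_p(p)$, because $r_t$ is predictable and $T\delta_p=o(p)$. By (10), uniformly over $[0,\infty]^p$,
$$\mathrm{RSS}-\sum_t\|u_t\|^2\ge\tfrac12\|e\|_F^2-C\sqrt p\,\|e\|_F-o_p(p).\tag{13}$$

Let $F_j=T^{-1/2}\sum_tu_ty_{t-j}'$. For a constant $m$, put
$$\mathcal A=\{j\in(k,p]:\|F_j\|_F^2\ge m\},\qquad s=\sum_{j\in\mathcal A}\|F_j\|_F^2=O_p(p).$$
Along any pairs of lags with $|j-j'|\to\infty$, the martingale central limit theorem shows that $F_j$ and $F_{j'}$ converge to independent copies of one nondegenerate Gaussian matrix. Indeed, $\|\Gamma\|\le C$, so Lemma 2 gives convergence of the conditional covariances. Autocovariances vanish at long lags, and fourth moments give the Lindeberg condition. Chebyshev's inequality then shows that $|\mathcal A|/p$ converges in probability to a positive constant.

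Define $\lambda^*_j=0$ for $j\le k$, $\lambda_j^*=1/\tau$ for $j\in\mathcal A$, and $\lambda_j^*=\infty$ otherwise. Evaluate the penalized objective at $B_k$, augmented with the coefficients $\tau F_j/\sqrt T$ for $j\in\mathcal A$. For a small fixed $\tau$,
$$\mathrm{RSS}(\lambda^*)-\sum_t\|u_t\|^2\le-2\tau s+C\tau^2s+\tau s+o_p(p)\le-\tfrac12\tau m|\mathcal A|+o_p(p).$$
By (13), $\sum_t\|g_t\|^2=O_p(p)$ at $\lambda^*$. Moreover, $\hat H\preceq2H$ and $\Gamma\preceq CI$, so
$$\operatorname{tr}P(\lambda^*)\le3\operatorname{tr}H(\lambda^*)\le C(k+\tau|\mathcal A|).$$

The matrix $N$ from the preceding proof has $\mathbb E\|N\|_F^2\le Cp^2/T$. Hence $|\operatorname{tr}(\hat HN)|\le2\sqrt{Kp}\,\|N\|_F=o_p(p)$ for all penalties, ordered or not. The bound on $\max_tP_{tt}$ also holds for all penalties. For either criterion, then,
$$T\,\mathrm{CV}(\lambda^*)\le\mathrm{RSS}(\lambda^*)+6\sigma^2\operatorname{tr}P(\lambda^*)+o_p(p)\le\sum_t\|u_t\|^2-cp,$$
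once $m$ is large enough. Finally, $\mathrm{RSS}(\check\lambda)\le T\,\mathrm{CV}(\check\lambda)\le T\,\mathrm{CV}(\lambda^*)$. By (13), this forces $\|e(\check\lambda)\|_F\ge c\sqrt p$. □

### 6.3 Sieve Approximation

*Proof.* THEOREM 3.

All rates in the theorem dominate $\ell_T/T$. By Theorem 1, it suffices to prove the corresponding statements for $R$.

(a) A minimizer $k$ of $R(\lambda^{(k)})$ satisfies $k\asymp T^{1/(1+\alpha)}$ and $\delta_k\asymp k/T$. Fix an integer $m$ such that $\delta_{mk}\le\delta_k/2$. Take $\lambda_j=0$ up to lag $k$, $\lambda_j=1/\tau$ on $(k,mk]$, and $\lambda_j=\infty$ afterwards.

After partialling out the first $k$ lags, the covariance matrix of the middle group has eigenvalues in $[c,C]$. For $\tau\le1$, its shrinkage factors lie in $[c\tau,C\tau]$. Therefore
$$R(\lambda)\le R(\lambda^{(k)})-c\tau\delta_k+C\tau^2k/T .$$
A small fixed $\tau$ proves (a).

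(b) For a summable matrix filter $V=(V_j)$, write $\|V\|_f^2=\mathbb E\|\sum_jV_jy_{t-j}\|^2$. For an interval $J$ of at most $m$ lags,
$$\|V1_J\|_f\le Cm^{1/2+d}\max_{j\in J}\|V_j\|,\qquad \Big\|\sum_{j\in J}V_j\Big\|\le Cm^{1/2-d}\|V\|_f .\tag{14}$$
The first bound follows by splitting the spectral integral at $|\omega|=1/m$, with Parseval's identity on the outer part. The second follows from Cauchy–Schwarz and $\int_{-\pi}^{\pi}\min(m,|\omega|^{-1})^2|\omega|^{2d}\,d\omega\le Cm^{1-2d}$.

*Lag selection.* Summing the first bound over dyadic blocks gives $\delta_k\le\|(A_j)_{j>k}\|_f^2\le C/k$. For large $m$, (1) gives
$$\Big\|\sum_{m<j\le2m}A_j\Big\|\ge cm^{-d}.\tag{15}$$
Apply the second bound in (14) on $(k,2k]$ to the difference between $A$ and the order-$k$ predictor. This gives $\delta_k\ge c/k$. Hence $\min_kR(\lambda^{(k)})\asymp T^{-1/2}$.

*Upper bound.* Choose $q$ and $s$ with
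$$\max(1/2,2d)<1/q<s<\min(1,1/2+2d).$$
For an integer $m$, let $\lambda_j=0$ for $j\le m$, and $\lambda_j=2^{si}$ on $J_i=(2^im,2^{i+1}m]\cap[1,p]$ for $i\ge0$.

Put $B^\circ=(A_1,\dots,A_p)$. Then $\|(B^\circ-B_p)\Gamma^{1/2}\|_F^2\le C/p$, and
$$(I-H)\Gamma^{1/2}B^{\circ\prime}=H\Gamma^{-1/2}\Lambda B^{\circ\prime}.$$
On $J_i$, the supremum and the total variation of $A_j$ are $O((2^im)^{-1-d})$. Duality, summation by parts and the second bound in (14) give
$$\|\Gamma^{-1/2}\Lambda B^{\circ\prime}\|_F\le C\sum_i2^{si}(2^im)^{-1-d}(2^im)^{1/2-d}\le Cm^{-1/2-2d}.$$

For the variance, recall that $H=\mathcal K(I+\mathcal K)^{-1}$. The unpenalized lags contribute to $\mathcal K$ a term of rank $Km$. Block $J_i$ contributes a term $\mathcal K_i$, whose nonzero eigenvalues are $2^{-si}$ times those of $\Gamma_{J_i}$, the covariance matrix of that block.

This matrix is dominated by $I_K$ tensored with the scalar Toeplitz matrix of $C|\omega|^{-2d}$. Jensen's inequality, applied to each eigenvector of the latter, gives $\operatorname{tr}\Gamma_{J_i}^q\le C|J_i|\int|\omega|^{-2dq}d\omega\le C2^im$. Since $1<q<2$, one has $(x/(1+x))^2\le x^q$ for $x\ge0$. Eigenvalue interlacing and the triangle inequality for the Schatten $q$-norm yield
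$$\|H\|_F^2\le Km+\operatorname{tr}\Big(\sum_i\mathcal K_i\Big)^q\le Km+C\Big(\sum_i2^{-si}(2^im)^{1/q}\Big)^q\le Cm .$$
Thus $R\le C(p^{-1}+m^{-1-4d}+m/T)$. Taking $m=\lceil T^{1/(2+4d)}\rceil$ gives the stated rate.

*Lower bounds.* Let $\lambda\in\mathcal M$, and let $m\le p/2$ be large. Since $\Gamma\succeq cI$, the min-max principle shows that $H$ has at least $Km$ eigenvalues bounded away from zero if $\lambda_m\le1$. Hence
$$\lambda_m\le1\quad\Longrightarrow\quad R(\lambda)\ge cm/T.\tag{16}$$

Let $A^\lambda_j$ be the population ridge coefficients, set to zero beyond lag $p$, and let $\xi_t=\sum_j(A_j-A_j^\lambda)y_{t-j}$. Then $\mathbb E\|\xi_t\|^2\le R(\lambda)$. For $\lambda_j>0$, the normal equations read $A_j^\lambda=\lambda_j^{-1}\mathbb E[\xi_ty_{t-j}']$.

Sum $A_j=A_j^\lambda+(A_j-A_j^\lambda)$ over $(m,2m]$. Bound the first sum by Cauchy–Schwarz and the first part of (14), and the second sum by the second part. With (15),
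$$m^{-d}\le C\sqrt{R(\lambda)}\,\big(m^{1/2+d}/\lambda_m+m^{1/2-d}\big).\tag{17}$$
If $\lambda_m>1$, this gives $R\ge cm^{-1-4d}$. Together with (16) at $m=\lceil T^{1/(2+4d)}\rceil$, it proves the lower bound over $\mathcal M$.

For a Minnesota profile, take $m_1=\lceil T^{(1-d)/(2-d)}\rceil$. If $\lambda_{m_1}\le1$, use (16). Otherwise take $m=\lceil m_1^{1/(1-d)}\rceil$, which is below $p/2$ for large $T$. Then $\lambda_m\ge(m/m_1)^2\ge m^{2d}$, and (17) gives $R\ge c/m$. In both cases $R\ge cT^{-1/(2-d)}$. □

### 6.4 Impulse Response Inference

*Proof.* THEOREM 4.

That $\hat\lambda$ qualifies follows from Theorem 1. All bounds involving $\mathcal R$ below are uniform over $\mathcal M$, so they hold at $\tilde\lambda$.

Write $\hat A(z)\Phi(z)=I_K+\Psi(z)$, where $\Phi(z)=\sum_j\Phi_jz^j$ and $\Psi(z)=\sum_{i\ge1}\Psi_iz^i$. Then $g_t=\sum_{i\ge1}\Psi_iu_{t-i}$ and $\sum_i\operatorname{tr}(\Psi_i\Sigma_u\Psi_i')=L$. In particular, $\Psi_i=O_p(\sqrt{\mathcal R/T})$. For $0\le j\le\bar h$,
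$$\sum_{t>j}\hat u_t\hat u_{t-j}'=TC_j+\sum_{t>j}u_tg_{t-j}'+\sum_{t\le T-j}g_{t+j}u_t'+O_p(\mathcal R).$$

In the first cross term, $\sum_tu_tr_{t-j}'$ is a martingale of size $O_p(\sqrt{T\delta_p})$. Applying (9) with $v_t=w_{t-j}1\{t>j\}$ gives
$$\sum_{t>j}u_tg_{t-j}'=-\pi_j\Sigma_u+O_p(\mathcal R).$$
For $j=0$, the second cross term is the transpose of the first.

For $j\ge1$, let $v_t$ and $\bar r_t$ be the conditional expectations of $w_{t+j}$ and $r_{t+j}$ given $\{u_s\}_{s<t}$. Set both to zero for $t>T-j$. For $t\le T-j$,
$$w_{t+j}=v_t+\sum_{i=1}^jV_iu_{t+j-i},\qquad g_{t+j}=\sum_{i=1}^j\Psi_iu_{t+j-i}+\bar r_t-e'v_t/\sqrt T,$$
where the $V_i$ are deterministic and $V_i\Sigma_uV_i'\preceq I$. The first identity shows that $v_t$ satisfies the hypothesis of Lemma 4.

It also gives $T^{-1}\sum_tv_t'\hat Hw_t=\pi_j+o_p(1)$. Indeed, each $T^{-1}\sum_tw_tu_{t+j-i}'$ is a martingale average with Frobenius norm $O_p(\sqrt{p/T})$. The second identity and (9) now yield
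$$\sum_{t\le T-j}g_{t+j}u_t'=T\Psi_j\Sigma_u-\pi_j\Sigma_u+O_p(\mathcal R).$$

At $\tilde\lambda$ one has $\mathcal R=o_p(\sqrt T)$. Since $P$ is positive semidefinite, $|\pi_j|\le\pi_0\le Kp=o(T)$. The case $j=0$ gives $\tilde\Sigma=C_0+o_p(T^{-1/2})$. The cases $j\ge1$ then give
$$\tilde C_j\tilde\Sigma^{-1}=\Psi_j+C_j\Sigma_u^{-1}+o_p(T^{-1/2}).$$
Consequently, coefficient by coefficient up to order $\bar h$,
$$\sum_h\tilde\Phi_hz^h=\Phi(z)\{I_K+\Psi(z)\}^{-1}\Big\{I_K+\Psi(z)+\sum_{j\ge1}C_j\Sigma_u^{-1}z^j\Big\}+o_p(T^{-1/2}).$$
Because $\Psi_j=o_p(1)$ and $C_j=O_p(T^{-1/2})$ for $j\ge1$, this proves (a).

By the martingale central limit theorem, $\sqrt T\operatorname{vec}(C_0-\Sigma_u)$ and $\sqrt T\operatorname{vec}C_j$, $1\le j\le\bar h$, converge to independent Gaussian vectors. The latter have variance $\Sigma_u\otimes\Sigma_u$. This gives the limits in (b). The estimators $\tilde\Phi_j$ and $\tilde\Sigma$ are consistent. Residual fourth moments are consistent as well, since
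$$\frac1T\sum_t\|g_t\|^4\le\frac1T\Big(\sum_t\|g_t\|^2\Big)^2=O_p(\mathcal R^2/T)=o_p(1).\qquad□$$
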